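# ON LOCAL OPTIMALITY OF ALTERNATING MINIMIZATION FOR ROBUST PRINCIPAL COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Shen, Xu and Liu asserts that every accumulation point of their alternating minimization method for robust principal component analysis is a local minimizer, and a strict one if its sparse part has a zero entry. This theorem is false, so it has no proof at full strength. It fails for the $2\times2$ matrix with diagonal entries $4$ and off-diagonal entries $1$, and also on an open set of data. We give short proofs of what can be retained. Every accumulation point is stationary and is globally optimal in each block. Local optimality is governed by an explicit second-order term, whose nonnegativity is necessary and whose positivity is sufficient. One checkable inequality, with a sharp constant, then guarantees convergence of the whole sequence to a strict local minimizer of the rank-constrained model.

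**Key words.** robust principal component analysis, alternating minimization, Huber function, local minimizer, counterexample.

**MSC Classifications:** 15A18, 65K05, 90C26

## 1. Introduction.

Robust principal component analysis (RPCA) splits a data matrix $D\in\mathbb R^{m\times n}$ into a low-rank part $Z$ and a sparse part $S$, for instance the background and the foreground of a video. Convex formulations were analyzed in [1, 2]. For $\mu>0$ and $1\le p<\min(m,n)$, Shen, Xu and Liu [8] study the nonconvex model

$$\min_{S,Z}\ F(S,Z):=\tfrac12\|D-Z-S\|_{\rm F}^2+\mu\|S\|_1,\qquad\text{s.t. }\operatorname{rank}(Z)\le p, \tag{1.1}$$

and its factored form

$$\min_{S\in\mathbb R^{m\times n},\,X\in\mathbb R^{m\times p},\,Y\in\mathbb R^{n\times p}}\ f(S,X,Y):=F(S,XY^\top). \tag{1.2}$$

Their method, Algorithm 1 below, minimizes over $S$ and $Z$ in turn. Their main result [8, Theorem 3.5] is the following.

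**CLAIM.** *If the subproblems are solved globally, then every accumulation point $(\hat S,\hat X,\hat Y)$ of Algorithm 1 is a local minimizer of the factored model. It is a strict local minimizer if $\hat S$ has a zero entry.*

**Both assertions are false.** Take

$$D=\begin{pmatrix}4&1\\1&4\end{pmatrix},\qquad \mu=p=1,$$

and let $J$ denote the all-ones matrix. A short induction, given in Section 4.1, shows that $Z^k=(2-2^{1-k})J\to2J$ and $S^k\to I$. For $2/3<s<3/2$, put

$$Z_s=\begin{pmatrix}2s&2\\2&2/s\end{pmatrix},\qquad S_s=\begin{pmatrix}3-2s&0\\0&3-2/s\end{pmatrix}. \tag{1.3}$$

This curve passes through the limit at $s=1$. The matrix $Z_s$ has rank one, and the residual $D-Z_s-S_s=2I-J$ is constant. Hence

$$F(S_s,Z_s)=4-\frac{2(s-1)^2}{s}<4=F(I,2J)\qquad(s\ne1). \tag{1.4}$$

We know of no earlier counterexample. All statements about [8] refer to the 2017 preprint; we have not examined the journal version.

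Several earlier works bear on the correct statement. Stationarity of accumulation points is the subject of [8, Theorem 3.4]. Sha, Shi and Yan [7] eliminate $S$, identify Algorithm 1 with a proximal gradient method, and prove for a more general model that accumulation points are stationary fixed points [7, Theorem 2.4]. Both proofs use a quadratic sufficient-decrease estimate. The closest result on local optimality is that of Lyu, Liu, Shu, Wang and Zhang [5, Theorem 3.8]. It concerns an $\ell_0$ penalty, treats the rank-deficient case separately, and otherwise assumes a positive definite Riemannian Hessian, along with nondegeneracy conditions. General second-order conditions for smooth rank-constrained problems are given in [4].

Besides refuting the Claim, this paper does two things. First, it proves stationarity and blockwise optimality from one chain of inequalities, with no sufficient-decrease estimate or summation. These conclusions are known, and the argument is the classical one for two-block descent (cf. [3, 9]). Second, it proves a corrected local optimality theorem from one Taylor expansion. The corrected theorem has an extra hypothesis and is therefore weaker than the Claim. Our examples show that the hypothesis cannot be dropped, even for generic data.

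Section 2 recalls the algorithm, Section 3 proves the positive results, and Section 4 gives the counterexamples. Section 5 concludes.

## 2. The algorithm.

Let $\mathcal S_\mu(x)=\operatorname{sign}(x)\max(|x|-\mu,0)$, applied entrywise. The unique minimizer of $F(\cdot,Z)$ is $\mathcal S_\mu(D-Z)$. For a given matrix $M$, the low-rank step is based on

$$\min_{X\in\mathbb R^{m\times p}}\ \tfrac12\|MM^\top-XX^\top\|_{\rm F}^2, \tag{2.1}$$

$$Y=M^\top X(X^\top X)^\dagger. \tag{2.2}$$

The pseudoinverse in (2.2) agrees with the inverse used in [8] whenever that exists.

> **Algorithm 1** ([8]). Set $Z^0=0$. For $k=1,2,\dots$:
>
> 1. Set $S^k=\mathcal S_\mu(D-Z^{k-1})$.
> 2. With $M=D-S^k$, obtain $X^k$ from (2.1) and $Y^k$ from (2.2).
> 3. Set $Z^k=X^k(Y^k)^\top$.

We call a run *exact* if every $X^k$ solves (2.1) globally. We call it *descending* if every $X^k$ is stationary for (2.1) and $F(S^k,Z^k)\le F(S^k,Z^{k-1})$.

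Beyond elementary linear algebra and calculus, we use only the Eckart–Young theorem: *the matrices of rank at most $p$ nearest to $M$ in the Frobenius norm are exactly the $p$-term truncations of singular value decompositions (SVDs) of $M$.*

**PROPOSITION 2.1.** *Let $X$ be stationary for (2.1), and define $Y$ by (2.2). Then*

$$\|Y\|_2\le1,\qquad X=MY,\qquad (M-XY^\top)Y=0,\qquad X^\top(M-XY^\top)=0. \tag{2.3}$$

*If $X$ is a global minimizer, then $XY^\top$ is a nearest matrix to $M$ of rank at most $p$. In particular, exact runs are descending.*

*Proof.* Put $G=X^\top X$. Stationarity reads $MM^\top X=XG$. Hence $Y^\top Y=GG^\dagger$ is an orthogonal projector, and $MY=XGG^\dagger=X=XY^\top Y$. Also $XY^\top=XG^\dagger X^\top M$ is the orthogonal projection of $M$ onto the range of $X$. These facts give (2.3).

If $X$ is a global minimizer, Eckart–Young applied to $MM^\top$ gives $XX^\top=\sum_{i\le p}\sigma_i^2u_iu_i^\top$, with leading singular values $\sigma_i$ and left singular vectors $u_i$ of $M$. The projection $XY^\top$ is therefore a truncated SVD of $M$. □

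## 3. Convergence.

For an accumulation point $(\hat S,\hat X,\hat Y)$, write $\hat Z=\hat X\hat Y^\top$ and $R=D-\hat Z-\hat S$. The first-order conditions of (1.2) are

$$R\in\mu\,\partial\|\hat S\|_1,\qquad R\hat Y=0,\qquad \hat X^\top R=0. \tag{3.1}$$

The first of them says that $\hat S$ minimizes $F(\cdot,\hat Z)$.

**THEOREM 3.1.** *A descending run is bounded. All its accumulation points have the same objective value and satisfy (3.1). If the run is exact, then $\hat Z$ also minimizes $F(\hat S,\cdot)$ over all matrices of rank at most $p$.*

*Proof.* For every $S$,

$$F(S^{k+1},Z^{k+1})\le F(S^{k+1},Z^k)\le F(S,Z^k). \tag{3.2}$$

Taking $S=S^k$ shows that $F(S^k,Z^k)$ decreases to a limit, which is the value at every accumulation point. Since $\mu\|S^k\|_1\le F(S^1,Z^1)$, the $S^k$ are bounded. By (2.3), so are the $Y^k$ and $X^k$.

Now fix $S$ and let $k$ run through a convergent subsequence. Then (3.2) becomes $F(\hat S,\hat Z)\le F(S,\hat Z)$, and (2.3) gives the other two conditions in (3.1). For an exact run, pass to the limit also in $F(S^k,Z^k)\le F(S^k,Z)$, which holds whenever $\operatorname{rank}(Z)\le p$. □

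To study local optimality we eliminate $S$, as in [7]. This gives the Huber loss

$$H(Z):=\min_S F(S,Z)=\sum_{i,j}h\big((D-Z)_{ij}\big),\qquad h(x)=\begin{cases}x^2/2,&|x|\le\mu,\\ \mu|x|-\mu^2/2,&|x|\ge\mu.\end{cases}$$

Let $\mathcal M$ be the set of $m\times n$ matrices of rank at most $p$.

**LEMMA 3.2.** *Let $\hat S=\mathcal S_\mu(D-\hat Z)$. Then $(\hat S,\hat Z)$ is a (strict) local minimizer of (1.1) if and only if $\hat Z$ is a (strict) local minimizer of $H$ on $\mathcal M$. If $\operatorname{rank}(\hat Z)=p$, then $(\hat S,\hat Z)$ is a local minimizer of (1.1) if and only if $(\hat S,\hat X,\hat Y)$ is one of (1.2).*

*Proof.* The first assertion holds because the minimizer $\mathcal S_\mu(D-Z)$ is unique and continuous in $Z$. In the second, "only if" follows from the continuity of $XY^\top$.

For "if", take $Z\in\mathcal M$ near $\hat Z$, and put $X=Z(\hat Y^\dagger)^\top$ and $Y=(X^\dagger Z)^\top$. As $\hat X$ and $\hat Y$ have full column rank, $(X,Y)\to(\hat X,\hat Y)$ when $Z\to\hat Z$. In particular $X$ has rank $p$, so its columns span the range of $Z$, and $XY^\top=Z$. □

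Suppose now that the run is exact and $\operatorname{rank}(\hat Z)=p$. By Theorem 3.1 and Eckart–Young, there are orthogonal matrices $[U\ U_\perp]$ and $[V\ V_\perp]$ such that

$$\hat Z=U\Sigma V^\top,\qquad R=U_\perp R_0V_\perp^\top,\qquad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p),\qquad\|R_0\|_2=\sigma_{p+1},$$

where $\sigma_i=\sigma_i(D-\hat S)$. The tangent space $T$ of $\mathcal M$ at $\hat Z$ consists of the matrices

$$A=UKV^\top+UBV_\perp^\top+U_\perp CV^\top. \tag{3.3}$$

Put $W=D-\hat Z$. Let $\Pi(A)$ keep the entry $A_{ij}$ if $|W_{ij}|<\mu$, or if $|W_{ij}|=\mu$ and $W_{ij}A_{ij}>0$, and let it set all other entries to zero. The map $\Pi$ is $1$-Lipschitz and positively homogeneous. Define

$$q(A)=\tfrac12\|\Pi(A)\|_{\rm F}^2-\langle R_0,C\Sigma^{-1}B\rangle,\qquad A\in T.$$

The second term is the familiar curvature term of the fixed-rank manifold (cf. [10]).

**THEOREM 3.3.** *Let $(\hat S,\hat X,\hat Y)$ be an accumulation point of an exact run. If $\operatorname{rank}(\hat Z)<p$, it is a global minimizer of (1.2). If $\operatorname{rank}(\hat Z)=p$, the following hold.*

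*(i) If $q(A)<0$ for some $A\in T$, the point is not a local minimizer of either model.*

*(ii) If $q(A)>0$ for all nonzero $A\in T$, then $(\hat S,\hat X,\hat Y)$ is a local minimizer of (1.2). Moreover, $(\hat S,\hat Z)$ is a strict local minimizer of (1.1), and the whole sequence $(S^k,Z^k)$ converges to it.*

*Proof.* If the truncation $\hat Z$ of $D-\hat S$ has rank less than $p$, then $R=0$. Now (3.1) forces $\hat S=0$, so the objective value is zero.

Let $\operatorname{rank}(\hat Z)=p$. The function $h$ is continuously differentiable and piecewise quadratic, and $h'(W_{ij})=R_{ij}$. So for all small $\Delta$,

$$H(\hat Z+\Delta)=H(\hat Z)-\langle R,\Delta\rangle+\tfrac12\|\Pi(\Delta)\|_{\rm F}^2. \tag{3.4}$$

In the chosen bases, a matrix near $\hat Z$ has an invertible leading $p\times p$ block. It lies in $\mathcal M$ exactly when the Schur complement of that block vanishes. Thus the small $A\in T$ parametrize a neighborhood of $\hat Z$ in $\mathcal M$ by

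$$Z(A)=\hat Z+A+U_\perp C(\Sigma+K)^{-1}BV_\perp^\top.$$

Substituting into (3.4) and using $\langle R,A\rangle=0$, we obtain

$$H(Z(A))=H(\hat Z)+q(A)+O(\|A\|_{\rm F}^3).$$

The function $q$ is continuous, and $q(tA)=t^2q(A)$ for $t\ge0$. In case (i), $H(Z(tA))<H(\hat Z)$ for small $t>0$. In case (ii), compactness of the unit sphere gives $q(A)\ge c\|A\|_{\rm F}^2$ with $c>0$, so $\hat Z$ is a strict local minimizer of $H$ on $\mathcal M$. Lemma 3.2 now gives all the assertions on optimality.

Convergence in (ii) follows by a standard argument (cf. [6]). We have $\sigma_p>\sigma_{p+1}$, since otherwise rotating the $p$th singular pair toward the next one would contradict strictness. So $\hat Z$ is the unique point of $\mathcal M$ nearest to $D-\hat S$. Consequently, if a subsequence of $(S^k,Z^k)$ tends to $(\hat S,\hat Z)$, then so does the subsequence of its successors.

All accumulation points have the same value. By strictness, some closed ball about $(\hat S,\hat Z)$ therefore contains no other accumulation point. The iterates in this ball tend to its center, so their successors eventually lie in the ball too. Hence the sequence eventually stays in the ball and converges. □

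The hypothesis of (ii) follows from a simple test. Let $\Omega=\{(i,j):|W_{ij}|\ge\mu\}$, and let $U_i$ and $V_j$ denote the rows of $U$ and $V$. Put

$$\alpha=\max_j\sum_{i:(i,j)\in\Omega}\|U_i\|^2,\qquad \beta=\max_i\sum_{j:(i,j)\in\Omega}\|V_j\|^2,\qquad\rho=\frac{\sigma_{p+1}}{\sigma_p}.$$

The numbers $\alpha$ and $\beta$ measure rank-sparsity incoherence in the spirit of [2].

**COROLLARY 3.4.** *For an exact run with $\operatorname{rank}(\hat Z)=p$, the conclusions of Theorem 3.3(ii) hold if*

$$\alpha+\beta+\rho<1. \tag{3.5}$$

*Proof.* Write (3.3) as $A=UP+QV^\top$, where $P=KV^\top+BV_\perp^\top$ and $Q=U_\perp C$. Then $\|A\|_{\rm F}^2=\|P\|_{\rm F}^2+\|Q\|_{\rm F}^2$. By Cauchy–Schwarz, the restriction $A_\Omega$ of $A$ to $\Omega$ satisfies

$$\|A_\Omega\|_{\rm F}\le\sqrt\alpha\,\|P\|_{\rm F}+\sqrt\beta\,\|Q\|_{\rm F}\le\sqrt{\alpha+\beta}\,\|A\|_{\rm F}.$$

Also $\langle R_0,C\Sigma^{-1}B\rangle\le\rho\|B\|_{\rm F}\|C\|_{\rm F}\le\frac\rho2\|A\|_{\rm F}^2$. Since $\Pi$ keeps every entry outside $\Omega$, it follows that $q(A)\ge\frac12(1-\alpha-\beta-\rho)\|A\|_{\rm F}^2$. □

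## 4. Counterexamples.

Unless stated otherwise, $\mu=p=1$ and the run is exact.

### 4.1. Setup of the examples.

Let $m=n\ge2$, let $e$ be the all-ones vector, and take $D=J+3I$ with $J=ee^\top$. Suppose that $Z^{k-1}=tJ$ with $0\le t\le2$. Then $D-Z^{k-1}$ has diagonal entries $4-t\ge2$ and off-diagonal entries $1-t\in[-1,1]$. Therefore

$$S^k=(3-t)I,\qquad D-S^k=J+tI.$$

The last matrix has singular values $n+t,t,\dots,t$, so its unique best rank-one approximation is $(1+t/n)J$. By induction from $t_0=0$,

$$Z^k=t_kJ,\qquad t_k=1+\frac{t_{k-1}}n=\frac{n}{n-1}(1-n^{-k}),\qquad (X^k,Y^k)=\pm\Big(\sqrt n\,t_ke,\ \frac e{\sqrt n}\Big).$$

Thus $(S^k,Z^k)\to((3-\tau)I,\tau J)$, where $\tau=n/(n-1)$.

### 4.2. Failure of the Claim.

**THEOREM 4.1.** *For every $\mu>0$ and $1\le p<\min(m,n)$, there is a matrix $D$ such that, for every exact run, each accumulation point has a zero entry in $\hat S$ and is not a local minimizer of (1.1) or (1.2). Moreover, (1.2) has no strict local minimizer for any $D$.*

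*Proof.* Take $n=2$ in Section 4.1, so that $\hat S=I$ and $\hat Z=2J$. With $\Lambda_s=\operatorname{diag}(s^{1/2},s^{-1/2})$, the matrix $Z_s$ in (1.3) equals $(\Lambda_s\hat X)(\Lambda_s\hat Y)^\top$. So (1.4) rules out local optimality in both models.

For general $m,n,p$, take $D=\operatorname{diag}(J+3I_2,\,3I_{p-1},\,0)$. The same induction gives

$$D-S^k=\operatorname{diag}(J+t_{k-1}I_2,\ c_kI_{p-1},\ 0),\qquad Z^k=\operatorname{diag}(t_kJ,\ c_kI_{p-1},\ 0),$$

where $c_k=\min(k,3)>t_{k-1}$. The same descent curve applies in the first block. For general $\mu$, multiply $D$ by $\mu$. This multiplies $S^k$ and $Z^k$ by $\mu$, and the objective by $\mu^2$.

Finally, $f(S,cX,Y/c)=f(S,X,Y)$ for $c\ne0$, which excludes strictness unless $X=Y=0$. In that case use $f(S,X',0)=f(S,0,0)$ for all $X'$. □

**REMARK 4.2.** The printed statement of [8, Theorem 3.5] cites that paper's model (1.3), which has the constraint $Z+S=D$. Its proof treats the model we call (1.2). The literal reading also fails, because our limit has residual $2I-J\neq0$ and is infeasible. Replacing "zero entry" by "nonzero entry" does not help either, since $\hat S=I$ has both.

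**REMARK 4.3.** The proof in [8] breaks just after its equation (3.22), at the assertion $|S_2+S_4+S_6|=o(|S_1+S_3+S_5|)$. In our notation, with $\Delta=Z-\hat Z$, this says $\frac12\|\Delta\|_{\rm F}^2=o(|\langle R,\Delta\rangle|)$. But $R$ is orthogonal to $T$, so $\langle R,\Delta\rangle$ is itself of second order. Along (1.3),

$$\langle R,\Delta\rangle=2(s-1)^2/s,\qquad\tfrac12\|\Delta\|_{\rm F}^2=2(s-1)^2(1+s^{-2}).$$

### 4.3. Failure on an open set of data.

The Claim is not true even for almost every $D$.

**PROPOSITION 4.4.** *Let $D\in\mathbb R^{2\times2}$ satisfy $0<D_{11},D_{22}<1$ and $D_{12},D_{21}>9$. Then no accumulation point is a local minimizer of (1.1) or (1.2).*

*Proof.* We show by induction that

$$Z^k=\begin{pmatrix}x&t\\t&y\end{pmatrix},\qquad x,y\ge0,\quad t=\sqrt{xy},\quad x+y\le16.$$

This holds for $k=0$. If it holds for $k$, then $t\le8$, so

$$M:=D-S^{k+1}=Z^k+E,\qquad E=\begin{pmatrix}\max(D_{11}-x,-1)&1\\1&\max(D_{22}-y,-1)\end{pmatrix}.$$

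The matrix $M$ is symmetric with positive entries. Its eigenvalues therefore satisfy $\lambda_1>|\lambda_2|$, and $Z^{k+1}=\lambda_1uu^\top$ for a positive unit vector $u$. It remains to bound the trace $\lambda_1$ of $Z^{k+1}$.

If $x,y\ge2$, then $E$ is negative semidefinite, so $\lambda_1\le x+y\le16$. Suppose instead that $\min(x,y)<2$. By (3.2), $H(Z^k)$ is nonincreasing. Since $h(z)\ge|z|-\frac12$ and $h(D_{ii})\le\frac12$,

$$0\ge H(Z^k)-H(0)\ge(x-2)+(y-2)-2t=(\sqrt x-\sqrt y)^2-4.$$

Hence $x+y\le2+(2+\sqrt2)^2<14$. As $\|E\|_2\le2$, we get $\lambda_1<16$, which completes the induction.

Next, $1\le M_{12}=(\lambda_1-\lambda_2)u_1u_2\le2Z^{k+1}_{12}$. So every accumulation point $\hat Z$ has rank one and equal off-diagonal entries $t\in[\frac12,8]$. Replace these entries by $ts$ and $t/s$, with $s\ne1$ close to $1$. The rank is unchanged, and $H$ drops by $t(s+1/s-2)>0$. Now apply Lemma 3.2. □

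### 4.4. Sharpness of the hypotheses.

Take $n\ge3$ in Section 4.1. Then $\Omega$ is the diagonal and $\alpha=\beta=\rho=1/n$. For $n\ge4$, Corollary 3.4 shows that the limit is a strict local minimizer of (1.1).

For $n=3$ we have $\alpha+\beta+\rho=1$, so $q\ge0$ by the proof of Corollary 3.4. Put $w=\frac32+2\varepsilon$, $r=\frac32-\varepsilon$ and $v=(w,w,r)^\top$. The rank-one matrix $vv^\top/w$ equals $\hat Z$ at $\varepsilon=0$. For small $\varepsilon$,

$$H(vv^\top/w)=\frac{21}2-2w-\frac{r^2}w+(w-1)^2+2(r-1)^2=\frac{27}4+\frac{12\varepsilon^3}w.$$

Taking $\varepsilon<0$ shows that the limit is not a local minimizer. Thus neither (3.5) nor the condition $q>0$ can be relaxed to a weak inequality.

Finally, the descent condition in Theorem 3.1 cannot be omitted. It is absent from the statement of [8, Theorem 3.4], although the proof there uses it. For $D=2I_2$, the choices $X^k=e_1,e_2,e_1,\dots$ of coordinate vectors are stationary for (2.1). They give $S^k=Z^k=X^k(X^k)^\top$ for $k\ge2$. At both accumulation points $R$ has an entry equal to $2>\mu$, so (3.1) fails.

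## 5. Conclusions.

For exact runs of Algorithm 1 we have shown the following.

- Accumulation points always exist, are stationary, and are globally optimal in each block.
- They need not be local minimizers, even for generic data, so [8, Theorem 3.5] is false.
- A rank-deficient accumulation point is a global minimizer. At rank $p$, local optimality requires $q\ge0$.
- The condition $q>0$, and in particular (3.5), gives convergence of $(S^k,Z^k)$ to a strict local minimizer of (1.1).

Theorem 3.3 does not decide the borderline case in which $q$ is nonnegative and vanishes in some nonzero direction.
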